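# Seeding with Edge Differential Privacy: The Price of Hiding a Tie

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who announces the targets of a network intervention reveals something about the contacts used to choose them. Liu, Rahimian and Yu showed that edge differential privacy is incompatible with near-optimal seeding, using networks whose edges transmit with certainty. We determine what is possible at every tie strength. Consider choosing $k=o(n)$ seeds in a directed independent cascade network on $n$ nodes whose transmission probabilities are at most $\Delta$. For fixed $\epsilon$, the smallest worst-case fraction of the optimal spread lost by an $\epsilon$-edge private mechanism is
$$(1+o(1))\min\{1,\ \Delta\ln(n/k)/\epsilon\}.$$
For undirected networks we determine the loss within a factor of two. The optimal mechanism takes exponential time. We also give a polynomial-time algorithm that sees only influence samples, has ratio arbitrarily close to $1-1/e$, and satisfies pure edge privacy with $\epsilon=O(\Delta\ln n\ln 2k)$. Both mechanisms rely on *hidden seeds*, which take part in the computation but are never released.

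## 1. Introduction

Prevention programs can usually afford to approach only a few members of a community, and they count on these people to reach the rest. Contact data improve the choice. The choice is visible, however, and an observer may use it to infer that two people have been in contact. Edge differential privacy (DP) is the standard protection against this inference. It requires the distribution of the selected set to be nearly the same with and without any one tie.

Liu, Rahimian and Yu (2023) proved that no edge-DP mechanism attains the greedy benchmark of $1-1/e$ on all networks. They therefore introduced influence sample differential privacy (ISDP), which protects one person's appearance in one observed cascade. A tie can affect every cascade in a data set, so ISDP does not by itself protect ties.

Their hard instances contain ties that transmit with probability one. In many applications each contact transmits rarely, and large cascades arise because there are many contacts. We show that edge privacy is then compatible with near-optimal seeding, and we find its cost.

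Section 2 gives the model and our hardness results. Section 3 presents two mechanisms, and Section 4 discusses implications and limitations. Proofs are in the appendix.

### 1.1. Summary of the main results

**The privacy–utility trade-off.** Suppose no tie transmits with probability above $\Delta$, and put
$$R=\frac{\Delta\ln(n/k)}{\epsilon}.$$
As $n/k\to\infty$, the best approximation ratio under $\epsilon$-edge DP on directed networks is $\max\{0,1-R\}+o(1)$ (Theorem 3.2). On undirected networks it lies between $\max\{0,1-2R\}$ and $\max\{0,1-R\}$, up to $o(1)$. The guarantees have no additive error and place no restriction on degrees or cascade sizes.

The parameter $R$ is a reproduction number. An edge-private mechanism cannot reliably pick out nodes with fewer than about $\ln(n/k)/\epsilon$ ties from a large population of isolated nodes. A tree of such nodes spreads like a branching process with mean offspring $R$. For $R<1$ its root is worth about $1/(1-R)$ isolated nodes. Our matching mechanism shows that no directed network is asymptotically harder than this example.

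**Efficient seeding on an unknown network.** We give a polynomial-time algorithm that reaches $(1-1/e-O(\eta))\mathsf{OPT}-\alpha n$ nodes from $O(k\ln(n/\eta)/(\alpha\eta^2))$ influence samples (Theorems 3.3 and 3.4). It is edge private with respect to the latent network. For fixed $\eta$ and $k\le n^{0.99}$, its privacy budget is within a factor $O(\ln 2k)$ of the lower bound. It can be made to satisfy ISDP as well.

**Hidden seeds.** One tie can change the influence of a set by about $\Delta\cdot\mathsf{OPT}$. The usual sensitivity analysis of the exponential mechanism therefore calls for $\epsilon$ of order $k\Delta\ln(n/k)$.

To remove the factor $k$, we use the fact that a tie into $v$ matters only when $v$ has large marginal influence. Our mechanisms occasionally behave as if some additional nodes had been seeded. If an output leaves $v$ with large marginal influence, then by far its likeliest explanation is that $v$ was such a hidden seed. Under that explanation the tie has no effect. This argument applies to every output, however improbable, and so yields pure DP.

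### 1.2. Comparisons with related work

**Private seeding.** The closest work is Liu et al. (2023). Their Proposition 2.6 gives a loss of order $ne^{-\epsilon}$ below the greedy benchmark under edge DP, for $k=1$ and deterministic edges. Their conversion from ISDP to edge DP has an error bound larger than $n$. We obtain a loss of $n/70$ for every fixed $\epsilon$, even with weak ties, together with mechanisms that succeed when the ties are weaker by a constant factor.

An earlier preprint (PRINCE 2013) studies edge-private diffusion through repeated exponential mechanisms, with an analysis that charges each edge a bounded amount of utility. Hod et al. (2026) study node-private modeling of disease transmission. We know of no earlier constant-factor guarantee for edge-private seeding in the independent cascade model with a privacy budget independent of $k$.

**Private submodular maximization.** Gupta et al. (2010), Mitrovic et al. (2017), Ghazi et al. (2024) and Zadicario and Milo (2026) give additive errors that grow at least linearly in the solution size and in the sensitivity of the objective. Here the sensitivity can be of order $\Delta n$, so these bounds are vacuous once $k\ge\epsilon/\Delta$.

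**Techniques we borrow.** Our first mechanism builds on the exponential mechanism of McSherry and Talwar (2007). Measuring privacy by the size of a change in edge weights follows Sealfon (2016).

Our second mechanism uses influence samples (Borgs et al. 2014, Eckles et al. 2022), decreasing thresholds (Badanidiyuru and Vondrák 2014), and sample sizes that grow as marginal gains fall (Cohen et al. 2014). Its noisy threshold rule, the one-sided privacy of that rule, and the use of subsampling to protect one sample are due to Ghazi et al. (2024), building on Gupta et al. (2010). The hidden seeds let us pass from protecting a sample to protecting a tie.

## 2. Problem Setup and Preliminary Results

### 2.1. Influence sampling and maximization

A network $G=(V,p)$ has $n\ge2$ nodes. Each arc $(u,v)$ is live independently with probability $p(u,v)$. Let $I_G(S)$ be the expected number of nodes reachable from $S$ along live arcs, and write
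$$I_G(A\mid S)=I_G(A\cup S)-I_G(S),\qquad \mathsf{OPT}=\max_{|S|\le k}I_G(S),\qquad \ell=\ln(en/k).$$
The function $I_G$ is monotone and submodular (Kempe et al. 2003). For a sequence $s$ of nodes, $I_G(s)$ is the influence of the set of its entries.

An *influence sample* $x$ is the set of nodes that reach a uniformly random target in a fresh realization of the live arcs. It follows that
$$I_G(A\mid S)=n\Pr[x\cap A\ne\emptyset,\ x\cap S=\emptyset].\tag{1}$$

We identify an undirected network with the directed network that has $p(u,v)=p(v,u)$. The two have the same influence function and the same distribution of samples, because a graph search needs to test each edge in only one direction.

### 2.2. Edge differential privacy with weak ties

A *tie* is an arc of a directed network or an edge of an undirected one. Two networks are *adjacent* if they differ only in the probability of one tie. Let $\mathcal G_\Delta$ be the class of networks, directed or undirected according to context, with all probabilities in $[0,\Delta]$. A mechanism returns at most $k$ nodes.

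**Definition 2.1 (Edge DP).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge DP on $\mathcal G_\Delta$ if
$$\Pr[\mathcal M(G)\in E]\le e^\epsilon\Pr[\mathcal M(G')\in E]+\delta$$
for all adjacent $G,G'\in\mathcal G_\Delta$ and all events $E$. It is $\epsilon$-edge DP if this holds with $\delta=0$.

Our mechanisms have a stronger property. They protect each tie according to its own strength, whatever the rest of the network looks like.

**Definition 2.2 (Privacy rate).** For $t\in[0,1]$, a network $G'$ is a *$t$-strengthening* of $G$ at the arc $(u,v)$ if
$$p'(u,v)=p(u,v)+t\,(1-p(u,v))$$
and all other arcs are unchanged. A mechanism has *privacy rate $L$* if, for every such pair, the probabilities of each output differ by a factor of at most $e^{Lt}$.

Raising a probability within $[0,\Delta]$ is a strengthening with $t\le\Delta$. Rate $L$ therefore implies $L\Delta$-edge DP on directed $\mathcal G_\Delta$. It implies $2L\Delta$-edge DP on undirected $\mathcal G_\Delta$, by changing the two arcs in turn.

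**Lemma 2.3.** *If $G'$ is a $t$-strengthening of $G$ at $(u,v)$, then for all $S$,*
$$I_G(S)\le I_{G'}(S)\le I_G(S)+t\,I_G(v\mid S).$$

In the next two results $\epsilon>0$ is fixed and $n/k\to\infty$, while $\Delta\in(0,1]$ may vary arbitrarily. The mechanism $\mathcal M$ is $(\epsilon,\delta)$-edge DP on $\mathcal G_\Delta$ with $\delta\le k/n$.

**Proposition 2.4 (Multiplicative hardness).** *In both the directed and the undirected model, some $G\in\mathcal G_\Delta$ satisfies*
$$\mathbb E\,I_G(\mathcal M(G))\le\bigl(1-(1-o(1))\min\{1,R\}\bigr)\mathsf{OPT}.$$

The hard networks consist of $k$ small trees among many isolated nodes. Their optimum is $o(n)$, but allowing a small additive error does not remove the obstacle.

**Proposition 2.5 (Additive hardness).** *In the undirected model, if $R\ge5$ and $n/k$ is large enough, some $G\in\mathcal G_\Delta$ satisfies*
$$\mathbb E\,I_G(\mathcal M(G))\le(1-1/e)\mathsf{OPT}-n/70.$$

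## 3. Differentially Private Seeding Algorithms

### 3.1. Optimal edge DP with the exponential mechanism

Given a target rate $L$, set
$$\gamma=L^{-1/4},\qquad \lambda=(1-2\gamma)L,\qquad K=k+\lfloor k/L\rfloor,\qquad a=\frac{e^{-\lambda}}{LK},$$
and define
$$Z_j(\beta)=\sum_{s\in V^j}e^{\beta I_G(s)},\qquad \Phi_G(\beta)=\ln\frac{Z_K(\beta)}{K!}.$$

> **Algorithm 1: Exponential mechanism with hidden seeds**
>
> 1. Let $\beta_G>0$ solve $\Phi_G(\beta_G)=\lambda K$.
> 2. Draw $\xi$ with density proportional to $e^{-|\xi|/\gamma^2}$, and set $\beta=\beta_Ge^{\xi-\gamma}$.
> 3. Draw a sequence $s$ of nodes, of any length $|s|\ge K$, with probability proportional to $a^{|s|-K}e^{\beta I_G(s)}$.
> 4. Return the nodes in the first $k$ positions of $s$.

The entries after position $k$ are the hidden seeds. They make step 3 private for *every* value of $\beta$. Step 1 calibrates $\beta$ so that sequences longer than $K$ remain rare, which ensures that almost all of the sampled seeds are released.

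**Theorem 3.1.** *Let $k\le n/2$ and $C_0=2^{12}$. For every $L>0$ there is a mechanism with privacy rate $L$ such that, on every network,*
$$\mathbb E\,I_G(\mathcal M(G))\ge\Bigl(1-\frac{\ell+C_0\ell^{3/4}}{L}\Bigr)\mathsf{OPT}.$$
*Whenever the right side is positive, Algorithm 1 is well defined and is such a mechanism.*

Define the best private approximation ratio by
$$\rho=\sup_{\mathcal M}\ \inf_{G\in\mathcal G_\Delta}\frac{\mathbb E\,I_G(\mathcal M(G))}{\mathsf{OPT}},$$
where $\mathcal M$ ranges over $(\epsilon,\delta)$-edge DP mechanisms. Apply Theorem 3.1 with $L=\epsilon/\Delta$ in the directed model and $L=\epsilon/(2\Delta)$ in the undirected model. Together with Proposition 2.4, this gives our main result.

**Theorem 3.2 (The price of edge privacy).** *Fix $\epsilon>0$ and let $n/k\to\infty$. Uniformly over $\Delta\in(0,1]$ and $0\le\delta\le k/n$, with $R=\Delta\ln(n/k)/\epsilon$,*
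$$1-\rho=(1+o(1))\min\{1,R\}$$
*for directed networks, and*
$$(1-o(1))\min\{1,R\}\le1-\rho\le(1+o(1))\min\{1,2R\}$$
*for undirected networks.*

### 3.2. Efficient edge DP with influence samples

Algorithm 1 needs the whole network and exponential time. The next algorithm needs neither. Fix $\eta\in(0,1/5]$ and $\alpha\in[\eta/n,1]$. For a large absolute constant $C$, put
$$T=\lceil C\eta^{-2}\ln(n/\eta)\rceil,\qquad H=\lceil\log_2(4k/\eta)\rceil,\qquad m_j=2^{j-1}T.$$

> **Algorithm 2: Threshold seeding with hidden seeds**
>
> Put each node in a hidden set $B$ independently with probability $\pi=1/(2n^2)$. Set $S=\emptyset$. For phases $j=1,2,\dots$:
>
> 1. Draw $\mathrm{Poisson}(m_j)$ fresh influence samples. Delete those that meet $B\cup S$.
> 2. For $\tau=3m_j,\,3m_j-1,\dots,T$, scan the nodes $w\notin S$ in a fixed order:
>    - Let $c_w$ be the number of remaining samples of this phase that contain $w$.
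>    - With probability $\min\{1,e^{(c_w-\tau)/8}\}$, *accept* $w$: add it to $S$ and delete the samples containing it.
>    - If $|S|=k$, return $S$.
> 3. Return $S$ if $m_j\ge2Tk/\alpha$, or if the first acceptance occurred in phase $j-H$.

Very influential nodes are found in early phases from few samples. By the time the samples are numerous, most samples that contain such nodes are deleted on arrival. Thus any one tie typically affects few of the samples that the algorithm uses. The hidden set handles the atypical runs.

**Theorem 3.3 (Privacy).** *For strengthenings with $t\le1/2$, Algorithm 2 has privacy rate*
$$L=O\bigl(\eta^{-2}\ln(n/\eta)\ln(k/\eta)\bigr).$$
*In particular, for $\Delta\le1/2$ it is $O(\Delta\eta^{-2}\ln(n/\eta)\ln(k/\eta))$-edge DP on both directed and undirected $\mathcal G_\Delta$. Probabilities are taken over the samples and the algorithm's coins.*

**Theorem 3.4 (Utility).** *On every network, with probability at least $1-1/n$, Algorithm 2 returns a set $S$ with*
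$$I_G(S)\ge(1-1/e-4\eta)\mathsf{OPT}-\alpha n.$$
*In expectation it uses $m=O(k\ln(n/\eta)/(\alpha\eta^2))$ samples and $O(nm)$ operations.*

Since $\mathsf{OPT}\ge k$, choosing $\alpha=\eta k/n$ gives the purely multiplicative ratio $1-1/e-5\eta$ in polynomial time. On directed networks it is NP-hard to beat $1-1/e$ by a constant, even without privacy (Feige 1998, Kempe et al. 2003).

**Corollary 3.5 (Simultaneous ISDP).** *Let $0<\epsilon'\le1$. If Algorithm 2 collects samples at $3/\epsilon'$ times the stated rate and keeps each with probability $\epsilon'/3$, then Theorem 3.3 and the spread guarantee of Theorem 3.4 still hold, and the algorithm is also $\epsilon'$-ISDP.*

## 4. Discussion, Managerial Insights and Future Directions

**Choosing a privacy notion.** A planner should compare the transmission probability of a sensitive tie with $\epsilon/\ln(n/k)$. Ties well below this level can be hidden at little cost, even in a network that also has strong ties. Ties well above it cannot be hidden by any mechanism with a useful worst-case guarantee. For those ties, the case made by Liu et al. (2023) for a sample-level notion stands. Enlarging the campaign does not increase the privacy budget needed by the optimal mechanism.

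**Limitations.** Theorem 3.2 is asymptotic. Our constants are not optimized, and we report no simulations. Algorithm 2 requires independent samples that a trusted curator keeps confidential. Both mechanisms protect against inferences from the seed set, and do not cover observations of the cascade that follows.

**Future directions.** Two gaps remain. One is the factor of two for undirected networks. The other is whether a polynomial-time algorithm can avoid the factor $\ln 2k$ in the privacy budget.

## Appendix A. Proofs and Supplementary Results

### A.1. Proof of Lemma 2.3

Realize $G'$ by realizing $G$ and then adding the arc $(u,v)$ if an independent coin of bias $t$ comes up heads. Any node that becomes reachable from $S$ was already reachable from $v$ without the added arc. Taking expectations gives both inequalities. ∎

### A.2. Proofs of Propositions 2.4 and 2.5

We may assume that $\mathcal M$ is symmetric under relabeling of the nodes. To arrange this, relabel the input uniformly at random, run $\mathcal M$, and undo the relabeling. This preserves privacy. If the resulting mechanism is bad on $G$, the original is at least as bad on some relabeling of $G$.

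Put $d=\lfloor(\ell-\ell^{3/4})/\epsilon\rfloor$ and $q=e(2+1/\epsilon)e^{-\ell^{3/4}}$.

**Lemma A.1.** *If $G\in\mathcal G_\Delta$ has at least $n/2$ isolated nodes and $w$ has at most $d$ incident ties, then $\Pr[w\in\mathcal M(G)]\le q$.*

*Proof.* Delete the ties of $w$. By symmetry among the isolated nodes, $w$ is now selected with probability at most $2k/n$. Restoring the ties one at a time gives
$$\Pr[w\in\mathcal M(G)]\le e^{d\epsilon}\frac{2k}{n}+\delta\,\frac{e^{d\epsilon}-1}{e^\epsilon-1}\le e^{d\epsilon}\Bigl(2+\frac1\epsilon\Bigr)\frac kn\le q.\qquad∎$$

**Proof of Proposition 2.4.** Take $k$ disjoint complete $(d-1)$-ary trees of depth $h=\lfloor\ell^{1/4}\rfloor$, with all probabilities equal to $\Delta$. In the directed model, orient the ties away from the roots. Leave all other nodes isolated.

Each tree has $\sigma\le d^h=\exp(O(\ell^{1/4}\ln\ell))$ nodes. Hence $\sigma q=o(1)$, and $k\sigma\le n/2$ for large $n/k$.

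Let $\mu=\max_wI_G(w)$. Choosing a best node in each tree shows that $\mathsf{OPT}\ge k\mu$. By subadditivity and Lemma A.1,
$$\mathbb E\,I_G(\mathcal M(G))\le k+(\mu-1)k\sigma q.$$
The fraction of $\mathsf{OPT}$ lost is therefore at least $(1-\sigma q)(1-1/\mu)$.

Put $y=\min\{1,(d-1)\Delta\}=(1-o(1))\min\{1,R\}$. The influence of a root shows that $\mu\ge\sum_{i=0}^hy^i$, so
$$1-\frac1\mu\ge y\,\frac{\sum_{i=0}^{h-1}y^i}{\sum_{i=0}^hy^i}\ge\frac{h}{h+1}\,y.\qquad∎$$

**Proof of Proposition 2.5.** Take $k$ disjoint gadgets and leave the other nodes isolated. Each gadget has a hub and $16$ cliques of $b=\lfloor n/(34k)\rfloor$ nodes. Clique edges have probability $\Delta$.

Join the hub to each clique by $d'=\lfloor d/16\rfloor$ edges of probability $1-(3/4)^{1/d'}$, so that at least one of them is live with probability $1/4$. These edge probabilities are at most $(16\ln(4/3)+o(1))\epsilon/\ell$, which is below $\Delta$ because $R\ge5$. At least $n/2$ nodes are isolated.

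Since $\Delta b/\ln b\to\infty$, each clique is connected by live edges with probability $1-o(1)$. Seeding the hubs gives
$$\mathsf{OPT}\ge(4-o(1))kb\ge n/9.$$
A node other than a hub has influence at most $b+1+15b/16$. By Lemma A.1, each hub is selected with probability at most $q=o(1)$. Thus
$$\mathbb E\,I_G(\mathcal M(G))\le(31/16+o(1))kb\le\mathsf{OPT}/2.$$
The claim follows because $(1/2-1/e)/9>1/70$. ∎

### A.3. Proof of Theorem 3.1

If $L\le\ell+C_0\ell^{3/4}$, any fixed output suffices. Otherwise $L\ge2^{12}$ and $\gamma\le1/8$.

We also have $1-\ell/L\ge4\gamma$. This is immediate if $\ell\le L/2$, and otherwise follows from $L-\ell\ge C_0(L/2)^{3/4}$. Consequently
$$1-\ell/\lambda\ge\gamma.\tag{2}$$
In particular $an<1$, so the weights in step 3 have a finite sum.

Let $M=\max_{s\in V^K}I_G(s)\ge\mathsf{OPT}$. Since $K\le2k\le n$, this maximum is attained by all $K!$ orderings of some $K$-element set. The function $\Phi_G$ is convex and satisfies
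$$\Phi_G(0)=\ln(n^K/K!)\le K\ell,\qquad \Phi_G(\beta)\ge\beta M,\qquad 0<\Phi_G'\le M.$$
Hence $\beta_G$ exists, is unique, and satisfies
$$\beta_GM\le\lambda K.\tag{3}$$

For the privacy analysis, let $G'$ be a $t$-strengthening of $G$ at $(u,v)$.

**Privacy of steps 1–2.** Put $r=\beta_{G'}/\beta_G$. Lemma 2.3 gives $I_G\le I_{G'}\le I_G+tM$, so $r\le1$. By convexity and (3),
$$\lambda K=\Phi_{G'}(r\beta_G)\le\Phi_G(r\beta_G)+tr\beta_GM\le r\lambda K+(1-r)K\ell+tr\lambda K.$$
Rearranging and using (2) gives $\ln(1/r)\le1/r-1\le t/\gamma$. The Laplace noise has scale $\gamma^2$, so the densities of $\beta$ under $G$ and $G'$ differ by a factor of at most $e^{t/\gamma^3}=e^{t\gamma L}$.

**Privacy of steps 3–4.** Fix any $\beta>0$ and any prefix $y\in V^k$. Write $w(s)=a^{|s|-K}e^{\beta I_G(s)}$. Let $W_G(y)$ be the total weight of the sequences that begin with $y$.

Take such a sequence $s$ that does not contain $v$, and insert $v$ anywhere after the first $k$ entries. There are at least $K-k+1\ge K/(2L)$ places to do so. Each insertion preserves the prefix and multiplies the weight by $ae^{\beta I_G(v\mid s)}$. The new sequence contains $v$ exactly once, so it determines both $s$ and the place of insertion. Therefore
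$$\frac{aK}{2L}\sum_{\substack{s\text{ begins with }y\\ v\notin s}}w(s)\,e^{\beta I_G(v\mid s)}\le W_G(y).$$
Sequences that contain $v$ have $I_G(v\mid s)=0$. Under the distribution of step 3 on $G$, it follows that
$$\mathbb E\bigl[e^{\beta I_G(v\mid s)}\bigm|y\bigr]\le1+2L^2e^\lambda\le e^{\lambda+\gamma L}.\tag{4}$$
The last inequality uses $\ln(3L^2)\le L^{3/4}$.

By Lemma 2.3, the concavity of $z\mapsto z^t$, and (4),
$$1\le\frac{W_{G'}(y)}{W_G(y)}\le\mathbb E\bigl[e^{t\beta I_G(v\mid s)}\bigm|y\bigr]\le e^{t(\lambda+\gamma L)}.$$
The ratio of the two normalizing constants lies in the same interval. Hence the two probabilities of $y$ differ by a factor of at most $e^{t(\lambda+\gamma L)}$. Integrating over $\beta$ gives the total rate $\lambda+2\gamma L=L$.

**Utility guarantee.** We first record two facts about an exchangeable random sequence $(s_1,\dots,s_j)$. By submodularity, $i\mapsto\mathbb E\,I_G(s_1,\dots,s_i)$ is concave and vanishes at $0$. The same holds for the Shannon entropy $i\mapsto\mathrm{Ent}(s_1,\dots,s_i)$, as in the proof of Han's inequality.

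Apply these facts to $s\in V^j$ drawn with probability $e^{\beta I_G(s)}/Z_j(\beta)$, where $j\ge K$. Let $s'$ consist of its first $K$ entries. Then
$$\ln Z_j(\beta)=\beta\,\mathbb E I_G(s)+\mathrm{Ent}(s)\le\frac jK\bigl(\beta\,\mathbb E I_G(s')+\mathrm{Ent}(s')\bigr)\le\frac jK\ln Z_K(\beta).\tag{5}$$
The last step is the Gibbs variational inequality.

Now consider Algorithm 1. With probability $1-e^{-1/\gamma}\ge1-24/L$ we have $|\xi|\le\gamma$, and hence
$$e^{-2\gamma}\beta_G\le\beta\le\beta_G.$$
Fix such a $\beta$. Then $Z_K(\beta)^{1/K}\le Ke^\lambda$, so (5) gives
$$a^{j-K}Z_j(\beta)\le L^{-(j-K)}Z_K(\beta).$$
Thus $|s|=K$ with probability at least $1-1/L$.

By (3) and $\Phi_G'\le M$,
$$\Phi_G(\beta)\ge\lambda K-(\beta_G-\beta)M\ge(\beta/\beta_G)\lambda K.$$
Convexity now gives
$$\mathbb E\bigl[I_G(s)\bigm||s|=K\bigr]=\Phi_G'(\beta)\ge\frac{\Phi_G(\beta)-\Phi_G(0)}{\beta}\ge\frac{\lambda K}{\beta_G}\Bigl(1-\frac{e^{2\gamma}\ell}{\lambda}\Bigr).$$
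We have $\lambda K/\beta_G\ge\mathsf{OPT}$ by (3). Also $e^{2\gamma}/(1-2\gamma)\le1+6\gamma$ for $\gamma\le1/8$, and $\gamma\ell\le\ell^{3/4}$. The last display is therefore at least
$$\Bigl(1-\frac{\ell+6\ell^{3/4}}{L}\Bigr)\mathsf{OPT}.$$

Given $|s|=K$, the sequence is exchangeable. Its first $k$ entries thus retain at least a fraction $k/K\ge1-1/L$ of its expected influence. Adding the losses gives
$$\mathbb E\,I_G(\mathcal M(G))\ge\Bigl(1-\frac{\ell+6\ell^{3/4}+26}{L}\Bigr)\mathsf{OPT}.\qquad∎$$

### A.4. Proof of Theorem 3.3

We prove privacy for the entire *transcript* $\omega$ of acceptances and rejections. A transcript determines the last phase $J$ and the set $S_j$ selected by the end of each phase $j$, with $S_0=\emptyset$.

Let $q_j(X)$ be the probability of the decisions prescribed by $\omega$ in phase $j$, when $X$ is the multiset of samples that survive step 1. The following is the one-sided privacy property of Ghazi et al. (2024).

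**Lemma A.2.** *For every additional surviving sample $x$, we have $q_j(X+x)\le e^{1/8}q_j(X)$. If $x\cap S_j=\emptyset$, then $q_j(X+x)\le q_j(X)$.*

*Proof.* Along a fixed transcript, adding $x$ can only raise counts, so no rejection becomes more likely. The sample raises the count of at most one accepted node, because it is then deleted. This multiplies one acceptance probability by at most $e^{1/8}$. If $x$ avoids $S_j$, no acceptance is affected. ∎

We will also use the fact that a Poisson variable $U$ with mean $\mu$ satisfies
$$\mathbb E\,e^{U/8}\le e^{\mu/7},\qquad \Pr[U<T]\le e^T\,\mathbb E\,e^{-U}\le e^{T-4\mu/7}.\tag{6}$$

Fix $\omega$ and a $t$-strengthening $G'$ of $G$ at $(u,v)$. Let $Q_j(B)$ be the expectation of $q_j(X)$ on $G$ when the hidden set is $B$. The probability of $\omega$ given $B$ is $Q(B)=\prod_{j\le J}Q_j(B)$. Define $Q_j'(B)$ and $Q'(B)$ in the same way on $G'$.

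By (1), the expected number of surviving samples in phase $j$ that contain $v$ is
$$N_j=\frac{m_j}{n}\,I_G(v\mid B\cup S_{j-1}).$$
Let $j_0$ be the phase of the first acceptance, or $J$ if there is none, and put
$$N(B)=\sum_{j=j_0}^JN_j.$$
Then $J-j_0\le H$, and $N(B)=0$ when $v\in B$. Since $N_j=2^{j-j_0}N_{j_0}$ for $j\le j_0$, we also have $\sum_{j\le J}N_j\le2N(B)$.

**Step 1: The effect of the tie.** Couple a sample $x$ of $G$ with a sample $x'$ of $G'$, using the same target and the coin from Section A.1. Call the pair *marked* if the coin is heads and $v\in x$. Unmarked pairs have $x'=x$, and marked pairs have $x'\supseteq x$.

By Poisson splitting, the surviving samples under each network consist of a common unmarked part and an independent marked part. Under either network, the size of the marked part is Poisson with mean at most $tN_j$.

Let $Q_j^0$ be the expectation of $q_j$ on the unmarked part alone. The marked part is empty with probability at least $e^{-tN_j}$. Together with Lemma A.2 and (6), this shows that both $Q_j(B)$ and $Q_j'(B)$ lie in
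$$\bigl[e^{-tN_j}Q_j^0,\ e^{tN_j/7}Q_j^0\bigr].$$
Multiplying over the phases gives
$$e^{-16tN(B)/7}Q(B)\le Q'(B)\le e^{16tN(B)/7}Q(B).\tag{7}$$

**Step 2: The effect of hiding $v$.** We claim that for $v\notin B$,
$$Q(B)\le e^{(H+1)T-N(B)/7}\,Q(B\cup\{v\}).\tag{8}$$

In phase $j$, the surviving samples that avoid $v$ have exactly the distribution of the surviving samples under the hidden set $B\cup\{v\}$. Among the surviving samples that contain $v$, let $U_j$ count those that meet $S_j$, and let $U_j'$ count those that do not. These two Poisson variables are independent of each other and of the samples that avoid $v$. The mean of $U_j$ is at most $N_j$, and $U_j=0$ for $j<j_0$.

If $j<J$, the mean of $U_j'$ is $N_{j+1}/2$. Moreover, the transcript is possible only if $U_j'<T$. Indeed, either $v\in S_j$ and $U_j'=0$, or $v$ was rejected at threshold $T$ while its count was at least $U_j'$.

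Lemma A.2 and (6) now give
$$\ln\frac{Q_j(B)}{Q_j(B\cup\{v\})}\le
\begin{cases}
0,& j<j_0-1,\\
T-\tfrac27N_{j_0},& j=j_0-1,\\
\tfrac17N_j+T-\tfrac27N_{j+1},& j_0\le j<J,\\
\tfrac17N_J,& j=J.
\end{cases}$$
If $j_0=1$, the second case does not occur. We may still include its bound in the sum, because $N_1\le T$ makes it nonnegative. Summing proves (8).

**Step 3: Averaging over the hidden set.** For $v\notin B$, the prior probability of $B$ is $(1-\pi)/\pi$ times that of $B\cup\{v\}$. By (8), the posterior distribution of $B$ given $\omega$ on $G$ satisfies
$$\mathbb E\bigl[e^{N(B)/7}\bigm|\omega\bigr]\le1+\frac{1-\pi}{\pi}\,e^{(H+1)T}\le e^\Lambda,\qquad \Lambda=(H+1)T+\ln(2n^2).$$

Suppose $t\le1/16$. Then $z^{16t}$ is concave and $z^{-16t}$ is convex on $(0,\infty)$. By (7) and Jensen's inequality,
$$e^{-16\Lambda t}\le\frac{\Pr_{G'}[\omega]}{\Pr_G[\omega]}=\mathbb E\Bigl[\frac{Q'(B)}{Q(B)}\Bigm|\omega\Bigr]\le e^{16\Lambda t}.$$

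For $t\le1/2$, divide the increase in $p(u,v)$ into $16$ equal increments. Each is a strengthening by at most $t/8\le1/16$. The resulting rate is $32\Lambda=O(HT)$. ∎

### A.5. Proof of Theorem 3.4

The stopping rule gives $\sum_jm_j\le8Tk/\alpha$. Counts can be maintained with $O(n)$ operations per sample, and phase $j$ makes at most $3nm_j$ decisions. This proves the sample and time bounds.

Put $\theta_j=nT/m_j$. Let $g_j(A)$ be $n/m_j$ times the number of samples that survive step 1 of phase $j$ and meet $A$. With probability at least $1-1/n$, all of the following hold:

1. The hidden set is empty.
2. Each phase $j$ draws at most $3m_j$ samples.
3. No node is accepted with $c_w<\tau-\eta T$.
4. In every phase $j$, every $A\subseteq V$ satisfies
$$|g_j(A)-I_G(A\mid S_{j-1})|\le\eta\,I_G(A\mid S_{j-1})+\eta\theta_j|A|.\tag{9}$$

The first event fails with probability at most $1/(2n)$. The second fails with probability at most $e^{-m_j}$ per phase, and the third with probability at most $e^{-\eta T/8}$ per decision.

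For the fourth, condition on $B=\emptyset$ and on the earlier phases. The count $X$ that defines $g_j(A)$ is Poisson with mean $\mu=m_jI_G(A\mid S_{j-1})/n$. Apply the tail bound
$$\Pr[|X-\mu|\ge z]\le2e^{-z^2/(2(\mu+z))}$$
with $z=\eta(\mu+T|A|)$. A nonempty set $A$ violates (9) with probability at most $2e^{-\eta^2T|A|/4}$, and there are at most $n^i$ sets of size $i$. For large $C$, a union bound over sets, phases and decisions shows that events 2–4 contribute at most $1/(2n)$ to the failure probability. Assume from now on that all four events hold.

**Progress in one phase.** Let $S^*$ be an optimal seed set. Write $A_j=S_j\setminus S_{j-1}$, $i_j=|A_j|$ and $\phi_j=1-e^{-i_j/k}\le i_j/k$.

During the scan at threshold $\tau$, all counts are at most $\tau$. This follows from event 2 in the first scan, and from rejection at threshold $\tau+1$ in later scans. By event 3, every accepted node has count at least $(1-\eta)\tau$. Each acceptance is therefore a $(1-\eta)$-approximate greedy step for the coverage function $g_j$. The usual greedy recursion gives
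$$g_j(A_j)\ge\bigl(1-e^{-(1-\eta)i_j/k}\bigr)g_j(S^*)\ge(1-\eta)\phi_j\,g_j(S^*).$$
Since $\tau\ge T$, we also have $g_j(A_j)\ge(1-\eta)\theta_ji_j$.

Applying (9) to $S^*$ and to $A_j$, and using these two bounds, yields
$$(1+\eta)\,g_j(A_j)\ge(1-\eta)^2\phi_j\,I_G(S^*\mid S_{j-1}),$$
$$(1+\eta)\,I_G(A_j\mid S_{j-1})\ge\frac{1-2\eta}{1-\eta}\,g_j(A_j).$$
With $c=1-5\eta$, it follows that
$$I_G(S_j)-I_G(S_{j-1})\ge c\,\phi_j\,I_G(S^*\mid S_{j-1})\ge\phi_j\bigl(c\,\mathsf{OPT}-I_G(S_{j-1})\bigr).$$
If the algorithm selects $k$ seeds, iterating this inequality gives
$$I_G(S)\ge c(1-1/e)\mathsf{OPT}\ge(1-1/e-4\eta)\mathsf{OPT}.$$

**Stopping with fewer than $k$ seeds.** In this case the last phase $J$ is completed and all remaining counts are below $T$. Hence $g_J(S^*)\le g_J(A_J)+k\theta_J$. Applying (9) to both sets gives
$$I_G(S)\ge(1-2\eta)\mathsf{OPT}-2k\theta_J.$$

If $m_J\ge2Tk/\alpha$, then $2k\theta_J\le\alpha n$. Otherwise $J=j_0+H$, where $j_0$ is the phase in which the first node $w$ was accepted. For that node,
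$$(1-\eta)\theta_{j_0}\le g_{j_0}(\{w\})\le(1+\eta)\mathsf{OPT}+\eta\theta_{j_0}.$$
Thus $\theta_{j_0}\le2\,\mathsf{OPT}$, and $2k\theta_J\le4k2^{-H}\mathsf{OPT}\le\eta\,\mathsf{OPT}$. The claimed bound holds in both cases. ∎

### A.6. Proof of Corollary 3.5

By Poisson thinning, the distribution of the output on each network is unchanged.

For sample-level privacy we follow Ghazi et al. (2024). Fix the collected samples, the hidden set, and the decisions to keep or discard all samples except one. Let $P_0$ be the probability of a transcript when that sample is discarded, and put $\kappa=\epsilon'/3$. By Lemma A.2, whatever the sample contains, the probability of the transcript lies between $(1-\kappa)P_0$ and $(1-\kappa+\kappa e^{1/8})P_0$.

The ratio of these bounds is at most $1+\epsilon'\le e^{\epsilon'}$. This protects against replacing an entire sample, and in particular against changing one of its entries, as ISDP requires. ∎
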